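# Cloud-Assisted On-Sensor Classification from Dependent and Heavy-Tailed Observation Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—Burago and Levorato proposed an online procedure by which a cloud trains a simple on-sensor classifier. For independent observations, they showed that its risk converges and its quasi-gradient vanishes along a subsequence. We analyze the same procedure on identically distributed β-mixing streams with possibly heavy-tailed gradients, assuming a smooth Lipschitz decision function, nonincreasing learning rates, and a nonexpansive parameter transformation that does not increase the risk. Under one series condition linking the learning rates, the mixing rate, and the gradient tails, the risk converges and the whole sequence of iterates is asymptotically stationary with probability one. If, in addition, observations do not concentrate at the decision boundary, the projected quasi-gradient tends to zero. For learning rates $Ct^{-a}$ with $1/2<a\le1$ and tails with an $L\log L$ moment, the series condition is also necessary for this guarantee to hold on all problems with the given mixing rate and tail bound.**

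## I. Introduction

A sensor that must react within one time slot can rarely run an accurate classifier, or wait for a remote one. Burago and Levorato [1] therefore let it use a simple rule whose parameters the cloud keeps adjusting. Their main theorem assumes independent observations, sample gradients with a moment of order $\kappa>1$, a uniformly Lipschitz distribution function of the decision statistic, and learning rates with $\sum\gamma_t=\infty$ and $\sum\gamma_t^{2\kappa/(\kappa+1)}<\infty$. It concludes that the risk converges and that the quasi-gradient vanishes along a subsequence. However, consecutive sensor readings are seldom independent, and a sensor has to use whichever iterate it received last.

Two lines of research address parts of this difficulty. The first keeps the gradient noise conditionally unbiased. It provides the Moreau envelope analysis of nonsmooth weakly convex losses [2], last-iterate convergence for square-summable learning rates [3], and bounds in expectation under heavy tails [4], [5]. It also gives almost sure convergence under heavy tails for operators that are nonexpansive or have a negative drift [6].

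The second line admits dependent data, often under convexity [7] or gradient domination [8], [9]. The closest result without such structure is due to Alacaoglu and Lyu [10]. They prove almost sure last-iterate stationarity for uniformly mixing data and sample gradients that are Lipschitz in the parameters and bounded, at least in conditional mean. This excludes the update of [1], which is discontinuous at the decision boundary. The following question thus remains:

> *How slowly may an observation stream mix, and how heavy may its tails be, for a given learning rate to still make the on-sensor rule converge?*

We give a sufficient condition (Theorem 1) that needs neither bounded iterates nor any assumption on the set of critical points. For $\gamma_t=Ct^{-a}$ with $1/2<a\le1$, it is exact for every mixing rate and every tail bound with an $L\log L$ moment (Theorem 3). For $1/2<a<1$, it is the β-mixing form of Rio's condition [11] for the Marcinkiewicz–Zygmund strong law of order $1/a$. With tails $O(y^{-\kappa})$ and mixing rate $O(k^{-b})$, it reads

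$$\max\Big\{\frac12,\ \frac{\kappa+b}{\kappa(1+b)}\Big\}<a\le1. \tag{1}$$

For bounded gradients, this lowers the threshold $(1+b)/(1+2b)$ required by the hypotheses of [10] to $\max\{1/2,\,1/(1+b)\}$.

Two of our hypotheses are absent from [1]. The learning rates must be nonincreasing when the data are dependent, and the parameter transformation must be nonexpansive. Theorem 2 shows that the latter cannot simply be dropped.

## II. Cloud-Assisted Decision-Making on a Dependent Stream

The sensor acquires observations $z_1,z_2,\ldots\in Z$, which the reference rule at the cloud divides into negatives $Z_0$ and positives $Z_1$. The sensor extracts features $x=\chi(z)$ and declares a positive when $u_\theta\triangleq f(x,\theta)$ exceeds a threshold $\mu$. The cloud receives each observation, updates $\tau=\mathrm{vec}[\theta,\mu]\in\mathbb R^m$, and returns the result.

We assume that all $z_t$ have the law of a generic observation $z$, and write $\mathcal F_t=\sigma(z_{1:t})$. Let $z'$ be a copy of $z$ independent of the stream. A nonincreasing sequence $\beta_k\in[0,1]$ with limit zero is a *mixing rate* if, for all $t,k\ge1$,

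$$\sup_A\big|\mathbb P[(z_{1:t},z_{t+k})\in A]-\mathbb P[(z_{1:t},z')\in A]\big|\le\beta_k. \tag{2}$$

The usual coefficients of any β-mixing (absolutely regular) stream qualify. The lag at which dependence falls to the level $v\in(0,1)$ is

$$n(v)\triangleq\min\{k\ge1:\beta_k\le v\}.$$

For independent observations one can take $\beta_k=0$ and $n\equiv1$.

## III. Decision-Rule Learning Problem

Following [1], define the signed error and the loss

$$J(z,\tau)\triangleq\mathbb 1[u_\theta>\mu]-\mathbb 1[z\in Z_1],\qquad \ell(z,\tau)\triangleq J(z,\tau)(u_\theta-\mu).$$

Thus $\ell=(u_\theta-\mu)_+$ on $Z_0$ and $\ell=(\mu-u_\theta)_+$ on $Z_1$. The goal is to minimize the risk $V(\tau)\triangleq\mathbb E\,\ell(z,\tau)$ subject to $\varphi(\tau)\triangleq\mathbb P[u_\theta>\mu]\le\varphi_*$, where $\varphi_*>\pi_1\triangleq\mathbb P[z\in Z_1]$. The stochastic quasi-gradient and its mean are

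$$\widehat G(z,\tau)\triangleq J(z,\tau)\,\mathrm{vec}[\nabla_\theta f(x,\theta),-1],\qquad G(\tau)\triangleq\mathbb E\,\widehat G(z,\tau).$$

We assume that $f$ is differentiable in $\theta$, with

$$\begin{aligned}|f(x,\theta')-f(x,\theta)|&\le C_f(x)\|\theta'-\theta\|,\\ \|\nabla_\theta f(x,\theta')-\nabla_\theta f(x,\theta)\|&\le C_{\nabla f}(x)\|\theta'-\theta\|,\end{aligned} \tag{3}$$

and put $L(z)\triangleq\max\{1,C_f(x)\}$. A *tail bound* for $L$ is a nonincreasing right-continuous function $Q\colon(0,1)\to[1,\infty)$ with $\mathbb P[L>Q(v)]\le v$ for all $v$. The upper quantile function of $L$ is an example. We write $R(v)\triangleq n(v)Q(v)$.

Since $V$ need not be smooth, stationarity on a closed convex set $D\subseteq\mathbb R^m$ is measured, as in [2], through the Moreau envelope

$$M_r(\tau)\triangleq\min_{y\in D}\Big\{V(y)+\frac r2\|y-\tau\|^2\Big\}.$$

Let $p_r(\tau)$ be the minimizer and $d_r(\tau)\triangleq\tau-p_r(\tau)$. The vector $r\,d_r(\tau)$ is a subgradient at $p_r(\tau)$ of $V$ restricted to $D$, so a small $d_r(\tau)$ places $\tau$ near an almost stationary point. We also use the projected quasi-gradient

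$$g(\tau)\triangleq\tau-\Pi_D\big(\tau-G(\tau)\big),$$

which equals $G(\tau)$ when $D=\mathbb R^m$.

## IV. Decision-Rule Update Strategy

The update is that of [1], without subsampling, batching, or clipping.

**Algorithm 1.** *Starting from a fixed $\tau_1$, compute*

$$\tau_{t+1}=\mathcal H\big(\tau_t-\gamma_t\widehat G(z_{t+1},\tau_t)\big).$$

**Theorem 1.** *Given*

1) *identically distributed observations with mixing rate $\{\beta_k\}$;*
2) *a decision function satisfying (3), with a tail bound $Q$ for $L$, with $\rho\triangleq\mathbb E\,C_{\nabla f}(x)<\infty$, and with $V(\tau_1)<\infty$;*
3) *a closed convex set $D\ni\tau_1$ and a 1-Lipschitz map $\mathcal H\colon\mathbb R^m\to D$, such that $V(\mathcal H(\tau))\le V(\tau)$ for $\tau\in D$;*
4) *learning rates $\gamma_t>0$, nonincreasing unless the observations are independent, such that $\sum_t\gamma_t=\infty$ and*

$$\sum_{t=1}^\infty\gamma_te_t<\infty,\qquad e_t\triangleq\int_0^1Q(v)\min\{1,\gamma_tR(v)\}\,dv; \tag{4}$$

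*Algorithm 1 has the following properties:*

1) *$V(\tau_t)\to V_*$ a.s., with $\mathbb EV_*<\infty$.*
2) *For every $r>4\rho$, we have $\sum_t\gamma_t\mathbb E\|d_r(\tau_t)\|^2<\infty$ and $d_r(\tau_t)\to0$ a.s.*
3) *If, for some deterministic set $\Theta$ containing all the iterates,*

$$w(\delta)\triangleq\sup_{\tau\in\Theta}\mathbb P[|u_\theta-\mu|\le\delta]\to0\quad\text{as }\delta\to0, \tag{5}$$

*then $g(\tau_t)\to0$ a.s. and in mean square. If also $D=D'\times\mathbb R$, so that $\mu$ is unconstrained, then $\varphi(\tau_t)\to\pi_1$ in both senses.*

*Proof.* We use the Moreau envelope as a Lyapunov function [2], and compare the losses at lagged iterates, as in [7], [10]. The truncation by quantiles follows Rio [11]. Testing convergence along stopping times comes from the theory of asymptotic martingales [12]. The last iterate is then controlled by comparing two envelopes.

By (4), $\gamma_t\to0$ and $\int_0^1Q<\infty$. Put $\Lambda\triangleq2\,\mathbb EL<\infty$.

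**1.** The loss is $2L$-Lipschitz in $\tau$, and $\|\widehat G\|\le2L$. So $V$ is finite and $\Lambda$-Lipschitz. For $\tau'=\mathrm{vec}[\theta',\mu']$, put $s=\|\tau'-\tau\|$ and

$$\omega(z,s)\triangleq\min\big\{\tfrac12C_{\nabla f}(x)s^2,\ 2L(z)s\big\}.$$

We claim that

$$\begin{aligned}-\omega(z,s)&\le\ell(z,\tau')-\ell(z,\tau)-\langle\widehat G(z,\tau),\tau'-\tau\rangle\\&\le\omega(z,s)+2Ls\,\mathbb 1\big[|u_\theta-\mu|\le2Ls\big].\end{aligned} \tag{6}$$

As in [1], split the middle expression into two terms. The first is $J(z,\tau)$ times the Taylor remainder of $f$, and its magnitude is at most $\omega$ by (3). The second is $(J(z,\tau')-J(z,\tau))(u_{\theta'}-\mu')\ge0$. It vanishes unless the decision changes, and in that case $|u_\theta-\mu|$ and $|u_{\theta'}-\mu'|$ are both at most $2Ls$. This proves (6).

Taking expectations in the left inequality shows that $V+\frac\rho2\|\cdot\|^2$ is convex.

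**2.** Fix $r>2\rho$ and omit it from subscripts. The point $p(\tau)$ is unique. The optimality conditions at two points give

$$(r-\rho)\|p(\tau)-p(\tau')\|^2\le r\langle\tau-\tau',p(\tau)-p(\tau')\rangle,$$

so $p$ is 2-Lipschitz and $d$ is 3-Lipschitz. For $\tau\in D$ we have $\frac r2\|d\|^2\le V(\tau)-V(p)\le\Lambda\|d\|$, and therefore

$$\|d(\tau)\|\le2\Lambda/r,\qquad0\le V(\tau)-M(\tau)\le\Lambda\|d(\tau)\|. \tag{7}$$

For $\tau\in D$, define

$$\Phi(z,\tau)\triangleq\ell(z,\tau)-\ell(z,p(\tau))-\omega(z,\|d(\tau)\|).$$

By (6) and the definition of $p$,

$$\langle\widehat G(z,\tau),d(\tau)\rangle\ge\Phi(z,\tau),\qquad\mathbb E\,\Phi(z,\tau)\ge\frac{r-\rho}2\|d\|^2\ge\frac r4\|d\|^2. \tag{8}$$

The function $\omega(z,\cdot)$ is $4L$-Lipschitz whatever the size of $C_{\nabla f}(x)$. Hence, unlike $\widehat G$, the function $\Phi$ is Lipschitz in $\tau$, with constant $18L$. Also, $|\Phi|\le4L\|d\|\le8\Lambda L/r$.

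Write $L_t=L(z_t)$. Using $\mathcal H(p(\tau_t))\in D$ as a candidate in $M(\tau_{t+1})$, we get from condition 3) and (8)

$$\begin{aligned}M(\tau_{t+1})&\le V(p(\tau_t))+\frac r2\big\|d(\tau_t)-\gamma_t\widehat G(z_{t+1},\tau_t)\big\|^2\\&\le M(\tau_t)-r\gamma_t\Phi(z_{t+1},\tau_t)+2r\gamma_t^2L_{t+1}^2.\end{aligned}$$

For large steps we use instead

$$\|\tau_{t+1}-\mathcal H(\tau_t)\|\le2\gamma_tL_{t+1}. \tag{9}$$

This gives $V(\tau_{t+1})\le V(\tau_t)+2\Lambda\gamma_tL_{t+1}$, so every $M(\tau_t)$ is integrable. By (7), it also gives $M(\tau_{t+1})\le M(\tau_t)+2\Lambda^2/r+2\Lambda\gamma_tL_{t+1}$.

Apply the first bound when $\gamma_tL_{t+1}\le1$ and the second otherwise. For a constant $K$,

$$M(\tau_{t+1})\le M(\tau_t)-r\gamma_t\Phi(z_{t+1},\tau_t)+K\gamma_tL_{t+1}\min\{1,\gamma_tL_{t+1}\}. \tag{10}$$

The last term has expectation at most $K\gamma_te_t$.

Enlarge $K$ so that $\Psi\triangleq\Phi/K$ is bounded by $L(z)$ and is $L(z)$-Lipschitz in $\tau$. Let $\bar\Psi(\tau)\triangleq\mathbb E\,\Psi(z,\tau)$. Steps 3–5 show that, for every $\varepsilon\in(0,1]$, all large $T$, and all bounded stopping times $\sigma\ge T$,

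$$\Big|\mathbb E\sum_{s=T}^{\sigma-1}\gamma_s\big(\Psi(z_{s+1},\tau_s)-\bar\Psi(\tau_s)\big)\Big|\le3\varepsilon. \tag{11}$$

For independent observations the left side is zero. We may therefore assume that $\gamma_t$ is nonincreasing.

**3.** We need a covariance inequality of a standard kind (cf. [13]). Let $W\ge0$ be $\mathcal F_t$-measurable with tail bound $Q_W$, and suppose that $|F(z_{1:t},z)|\le W\min\{L(z),q\}$. Then

$$\big|\mathbb EF(z_{1:t},z_{t+k})-\mathbb EF(z_{1:t},z')\big|\le2\int_0^{\beta_k}Q_W\min\{Q,q\}\,dv. \tag{12}$$

Indeed, let $\nu_\pm$ be the positive and negative parts of the difference between the two laws in (2). Each has mass at most $\beta_k$ and is dominated by one of those laws. Hence

$$\begin{aligned}\int|F|\,d\nu_\pm&\le\int_0^\infty\!\!\int_0^q\nu_\pm(W>y,\ L>y')\,dy'dy\\&\le\int_0^\infty\!\!\int_0^q\min\{\beta_k,\mathbb P[W>y],\mathbb P[L>y']\}\,dy'dy\\&\le\int_0^{\beta_k}Q_W\min\{Q,q\}\,dv.\end{aligned}$$

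**4.** Next, we choose truncation levels and lags. Take $t_0$ with $\gamma_{t_0}R(1/2)\le\varepsilon$. For $t\ge t_0$, put

$$v_t\triangleq\inf\{v:\gamma_tR(v)\le\varepsilon\},\quad n_t\triangleq n(v_t),\quad q_t\triangleq Q(v_t),\quad B_t\triangleq\int_0^{v_t}Q\,dv,$$

using right limits if $v_t=0$. The sequence $q_t$ is nondecreasing and $B_t$ is nonincreasing. By right-continuity,

$$\gamma_tn_tq_t\le\varepsilon,\qquad\beta_{n_t}\le v_t.$$

Since $\gamma_tR>\varepsilon$ on $(0,v_t)$, we have $B_t\le e_t/\varepsilon$. Consequently, $\sum\gamma_tB_t<\infty$ and $B_t\to0$.

For $s\ge s_0\triangleq t_0+n_{t_0}$, let

$$j(s)\triangleq\max\{t\ge t_0:t+n_t\le s+1\}.$$

This index is nondecreasing, is at most $s$, and tends to infinity. Put $S_t\triangleq\{s\ge s_0:j(s)\le t<s\}$. For $s\in S_t$, the maximality of $j(s)$ gives $t<s<t+n_{t+1}$. Therefore

$$\sum_{s\in S_t}\gamma_sq_{j(s)}\le n_{t+1}\gamma_{t+1}q_{t+1}\le\varepsilon. \tag{13}$$

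In particular, $\sum_{s\in S_t}\gamma_s\le\varepsilon$. Writing $B_{j(s)}=\sum_{t\ge j(s)}(B_t-B_{t+1})$ and exchanging the sums, we obtain

$$\begin{aligned}\sum_{s\ge s_0}\gamma_sB_{j(s)}&\le\sum_{t\ge t_0}(B_t-B_{t+1})\Big(\varepsilon+\sum_{s=t_0}^t\gamma_s\Big)\\&=\varepsilon B_{t_0}+\sum_{s\ge t_0}\gamma_sB_s<\infty.\end{aligned} \tag{14}$$

**5.** Fix $T\ge s_0$ and $\sigma$ as in (11). The indicator $I_t\triangleq\mathbb 1[\sigma>t]$ is $\mathcal F_t$-measurable. For $s\ge T$ and $j=j(s)$, define

$$\Psi_s(z,\tau)\triangleq\Psi(z,\tau)\min\{1,q_j/L(z)\},\qquad\psi_s(z,\tau)\triangleq\Psi_s(z,\tau)-\mathbb E\,\Psi_s(z',\tau).$$

Both the magnitude and the Lipschitz constant of $\Psi_s(z,\cdot)$ are at most $\min\{L(z),q_j\}$. With $\mathcal H^k$ denoting $k$-fold composition, put

$$Y_{s,t}\triangleq\mathbb E\big[I_t\,\psi_s(z_{s+1},\mathcal H^{s-t}\tau_t)\big],\qquad j\le t\le s.$$

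Since $\mathbb E(L-q_j)_+\le B_j$, the expected $s$-th term of (11) differs from $\gamma_sY_{s,s}$ by at most $2\gamma_sB_j$. At the other end, the lag $s+1-j$ is at least $n_j$. So (12), with $W=1$, gives $|Y_{s,j}|\le2B_j$.

For $j\le t<s$, the increment is

$$\begin{aligned}Y_{s,t+1}-Y_{s,t}={}&-\mathbb E\big[\mathbb 1[\sigma=t+1]\,\psi_s(z_{s+1},\mathcal H^{s-t-1}\tau_{t+1})\big]\\&+\mathbb E\big[I_t\big(\psi_s(z_{s+1},\mathcal H^{s-t-1}\tau_{t+1})-\psi_s(z_{s+1},\mathcal H^{s-t}\tau_t)\big)\big].\end{aligned}$$

The first term is bounded using $|\psi_s|\le2q_j$. In the second, the two parameter vectors are $\mathcal F_{t+1}$-measurable. By (9) and nonexpansiveness, they are within $2\gamma_tL_{t+1}$ of each other. Applying (12) with $W=L_{t+1}$ and lag $s-t$ yields

$$|Y_{s,t+1}-Y_{s,t}|\le2q_j\mathbb P[\sigma=t+1]+4\gamma_t\int_0^{\beta_{s-t}}Q\min\{Q,q_j\}\,dv.$$

Now fix $t$, multiply by $\gamma_s$, and sum over $s\in S_t$, $s\ge T$. Fewer than $n(v)$ lags $k\ge1$ satisfy $\beta_k>v$. Together with (13), this gives

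$$\sum_{s\in S_t}\gamma_s\mathbb 1[v<\beta_{s-t}]\min\{Q(v),q_{j(s)}\}\le\min\{\varepsilon,\gamma_tR(v)\}.$$

The increments with index $t$ thus contribute at most $2\varepsilon\mathbb P[\sigma=t+1]+4\gamma_te_t$. Altogether, the left side of (11) is at most

$$2\varepsilon+4\sum_{s\ge T}\gamma_sB_{j(s)}+4\sum_{t\ge j(T)}\gamma_te_t.$$

By (4) and (14), both sums tend to zero as $T\to\infty$. This proves (11).

**6.** Sum (10) between two stopping times, use (8), and apply (11) to each of them. It follows that for every $\eta>0$ there is a $T$ such that all bounded stopping times $T\le\sigma\le\sigma'$ satisfy

$$\mathbb EM(\tau_{\sigma'})+\frac{r^2}4\,\mathbb E\sum_{s=\sigma}^{\sigma'-1}\gamma_s\|d(\tau_s)\|^2\le\mathbb EM(\tau_\sigma)+\eta. \tag{15}$$

Since $M\ge0$, deterministic times give $\sup_t\mathbb EM(\tau_t)<\infty$ and $\sum_t\gamma_t\mathbb E\|d(\tau_t)\|^2<\infty$.

For $0<c<c'$, let $\sigma_1<\sigma_1'<\sigma_2<\cdots$ be the successive times from $T$ on at which $M(\tau_t)\le c$ and $M(\tau_t)\ge c'$, alternately. Apply (15) to $\sigma_i\wedge N$ and $\sigma_i'\wedge N$, and sum over $i\le k$. Each completed upcrossing gains at least $c'-c$. At most one is incomplete, and it loses at most $c$. Hence

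$$(c'-c)\,k\,\mathbb P[\sigma_k'\le N]\le c+k\eta.$$

Let $N\to\infty$ and then $k\to\infty$. The probability of infinitely many upcrossings is at most $\eta/(c'-c)$, and so it is zero, since $\eta$ is arbitrary. Thus $M(\tau_t)$ converges a.s., and its limit is integrable by Fatou's lemma.

**7.** Steps 2–6 apply to both $r$ and $2r$. Inserting the minimizer of each envelope into the other gives

$$\frac r2\|d_{2r}(\tau)\|^2\le M_{2r}(\tau)-M_r(\tau)\le\frac r2\|d_r(\tau)\|^2.$$

Along $\{\tau_t\}$, the middle expression converges a.s. The right side has lower limit zero, because $\sum\gamma_t\|d_r(\tau_t)\|^2<\infty$ a.s., while $\sum\gamma_t=\infty$. So the middle expression tends to zero, and $d_{2r}(\tau_t)\to0$ a.s. As $r>2\rho$ was arbitrary, conclusion 2) follows. Conclusion 1) then follows from (7).

**8.** Finally, assume (5), and fix $r>4\rho$, $\tau\in\Theta\cap D$, and $h\in(0,1]$. The properties of the projection give $\|g\|\le\|G\|\le\Lambda$ and $\langle G,g\rangle\ge\|g\|^2$. Also, $\tau-hg\in D$. By the right inequality in (6), for every $N>0$,

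$$V(\tau-hg)\le V(\tau)-h\|g\|^2+\tfrac12\rho h^2\Lambda^2+2h\Lambda\big(\mathbb E[L;L>N]+Nw(2Nh\Lambda)\big).$$

On the other hand, (7) gives

$$V(\tau)-\Lambda\|d\|\le M(\tau)\le V(\tau-hg)+\tfrac12rh^2\Lambda^2.$$

Combining the two,

$$\|g(\tau)\|^2\le\frac{\Lambda\|d(\tau)\|}h+\frac{(r+\rho)h\Lambda^2}2+2\Lambda\big(\mathbb E[L;L>N]+Nw(2Nh\Lambda)\big).$$

Put $\tau=\tau_t$, and let $t\to\infty$, $h\to0$, and $N\to\infty$, in this order. Then $g(\tau_t)\to0$ a.s., and in mean square by boundedness. If $D=D'\times\mathbb R$, the last component of $g(\tau)$ is $-\mathbb EJ(z,\tau)=\pi_1-\varphi(\tau)$. ∎

## V. Discussion

### A. Decision Function and Parameter Transformation

Condition 3) holds for the identity. It also holds for the projection onto any closed convex set $D$, without the requirement of [1] that the projection never increase the risk.

The normalized hyperplane rule of [1, Algorithm 2] is covered as well. Take

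$$f(x,\theta)=\begin{cases}\langle\theta,x\rangle/\|\theta\|,&\|\theta\|\ge1,\\ \langle\theta,x\rangle(3-\|\theta\|^2)/2,&\|\theta\|<1.\end{cases}$$

Then (3) holds with constant multiples of $\|x\|$. Let $D=\mathbb R^m$, and let $\mathcal H$ project $\theta$ onto the unit ball, which preserves $V$. From a unit vector $\theta_t$, the step is tangent to the sphere, so $\mathcal H$ acts as normalization. Condition (5) is then needed only for unit $\theta$. It holds whenever $x$ has a density, bounded or not.

For the arbitrary transformations allowed in [1], even the subsequence guarantee fails on dependent data.

**Theorem 2.** *There is a stationary problem with $\beta_k=0$ for $k\ge2$ and $C_f=C_{\nabla f}=1$, satisfying (5), and a map $\mathcal H$ with $V\circ\mathcal H\le V$, for which the following holds. For any learning rates, with probability at least $1/2$, Algorithm 1 has $\|G(\tau_t)\|=1/\sqrt5$ for all $t$.*

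*Proof.* Let $\epsilon_t$ be fair signs and $\xi_t$ be uniform on $[0,1]$, all independent. Put $x_t=z_t=(\epsilon_t,\epsilon_{t+1},\xi_t)$, let $z_t\in Z_0$ exactly when $\epsilon_{t+1}=1$, and take

$$f(x_t,\theta)=\epsilon_{t+1}\Big(\xi_t+\sqrt{1+(\theta-\epsilon_t)^2}\Big).$$

The uniform term ensures (5). The risk is even in $\theta$, and is even and convex in $\mu$. So it is not increased by the map $\mathcal H(\theta,\mu)=(\pm|\theta|,0)$, where the sign is positive exactly when $\mu\ge0$.

If $\tau_t=(\epsilon_{t+1},0)$, the step leads to $(\epsilon_{t+1},\gamma_t\epsilon_{t+2})$, and so $\tau_{t+1}=(\epsilon_{t+2},0)$. Starting from $\tau_1=(1,0)$, this pattern holds forever on the event $\epsilon_2=1$. Finally, $G(\pm1,0)=(\pm1/\sqrt5,0)$. ∎

### B. Convergence Conditions and Implications

Condition (4) becomes explicit through the identity

$$\gamma_te_t=\int_0^1n(v)^{-1}\min\{\gamma_tR(v),\gamma_t^2R(v)^2\}\,dv.$$

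First, for $q\in(1,2]$ we have $\gamma_te_t\le\gamma_t^q\int_0^1n^{q-1}Q^q\,dv$. Suppose that $\mathbb EC_f^\kappa<\infty$, and take $Q$ to be the quantile function of $L$. Since $\int_0^1n=1+\sum\beta_k$, each of the following implies (4):

- independent observations and $\sum\gamma_t^{\min\{\kappa,2\}}<\infty$;
- $\sum\beta_k<\infty$ and $\sum\gamma_t^{2\kappa/(\kappa+1)}<\infty$, by Hölder's inequality;
- $\sum\beta_k<\infty$, bounded $C_f$, and $\sum\gamma_t^2<\infty$.

The second case shows that the summability condition of [1] already suffices for every stream with a summable mixing rate.

Second, let $\gamma_t=Ct^{-a}$. For $R\ge1$, the sum $\sum_t\min\{\gamma_tR,\gamma_t^2R^2\}$ has the exact order $R^{1/a}$ if $1/2<a<1$, and $R(1+\log R)$ if $a=1$. So (4) is equivalent to

$$\int_0^1n^{1/a-1}Q^{1/a}\,dv<\infty\quad(\tfrac12<a<1),\qquad\int_0^1Q(1+\log R)\,dv<\infty\quad(a=1). \tag{16}$$

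Substituting $Q(v)\asymp v^{-1/\kappa}$ and $n(v)\asymp v^{-1/b}$, with $\kappa>1$ and $b>0$, gives (1).

For comparison, consider a stationary stream with bounded gradients and uniform mixing coefficients $k^{-b}$, which dominate those in (2). The almost sure result in [10, Theorem 3.1] needs lags $k_t$ with $\sum\gamma_tk_t^{-b}<\infty$ and $\sum k_t\gamma_t\gamma_{t-k_t}<\infty$. These force $a>(1+b)/(1+2b)$. At $b=1$, that is $a>2/3$, whereas (16) allows every $a\in(1/2,1]$.

This gain is not specific to classification. Conclusions 1) and 2) use only the nonnegativity of $\ell$, the Lipschitz bounds of step 1, and the left inequality in (6). They therefore hold for the projected stochastic subgradient method on any nonnegative losses that are $L(z)$-Lipschitz and weakly convex with an integrable modulus.

Convergence of the whole sequence also accounts for latency. If at time $t$ the sensor holds $\tau_{s(t)}$, where $s(t)\to\infty$, all the almost sure limits carry over to the deployed rule. In particular, under (5) and with $\mu$ unconstrained, that rule satisfies $\varphi<\varphi_*$ from some time on. For independent data, [1, Theorem 3] states such a guarantee under extra assumptions, including bounded parameters and $\kappa=\infty$.

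### C. Necessity of the Learning-Rate Condition

As with strong laws [11], [14], the obstruction comes from rare, long episodes in the stream.

**Theorem 3.** *Let $\gamma_t=Ct^{-a}$ with $1/2<a\le1$. Let $\beta_k\in[0,1]$ be nonincreasing with limit zero. Let $Q\ge1$ be nonincreasing and right-continuous, with $\int_0^1Q\log(1+Q)\,dv<\infty$. If (4) fails, there is a problem satisfying conditions 1)–3) of Theorem 1 and (5), with $f$ affine in a scalar $\theta$, $D=\mathbb R^2$, and $\mathcal H$ the identity, on which*

$$\limsup_{t\to\infty}V(\tau_t)=\infty,\qquad\limsup_{t\to\infty}\|G(\tau_t)\|>0\qquad\text{a.s.}$$

*If $a<1$, the stream is stationary.*

*Proof.* **1.** Choose a nonincreasing function $h\ge1$ on $(0,1)$ with $h(0+)=\infty$ and $\int Qh<\infty$. If $a=1$, then $\int Q\log n=\infty$ by (16), and we let $h$ grow slowly enough that also $\int Qh^{-1}\log n=\infty$.

For each $v$, step 2 defines a measure $m_v$ on integer intervals of length at most $n(v)$, under which the intervals containing any given slot have total mass one. Let the *bursts* $(I,v)$ form a Poisson process with intensity $\frac12m_v(dI)\,dv$. The *weight* of a burst is $Q(v)\sum_{t\in I}\gamma_t$, for $I\subset[2,\infty)$.

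**2.** We choose $m_v$ so that, for all $B$ and $v_0>0$, the bursts with $v<v_0$ and weight above $B$ have infinite intensity. Such bursts then exist a.s.

If $a<1$, give mass $1/n(v)$ to every interval of length $n(v)$. An interval starting at $t$, where $n(v)<t\le(R(v)/B')^{1/a}$, has weight at least $CR(v)(2t)^{-a}\ge CB'/2$. These intervals have total mass at least $(B')^{-1/a}n^{1/a-1}Q^{1/a}-2$. By (16), the integral of this bound over $(0,v_0)$ is infinite, and $B'$ is arbitrary.

If $a=1$, let $m_v$ be the counting measure on the following partition. Group the slots of $(Q(v),n(v)]$ into consecutive intervals, closing each as soon as its weight reaches $h(v)$. Leave all other slots as singletons. A slot in this range has weight less than $C$, so the number of completed intervals is at least

$$\frac{CQ(v)}{h(v)+C}\log\frac{n(v)}{1+Q(v)}-1.$$

Its integral over $(0,v_0)$ is infinite, and the weights are at least $h(v)$, which tends to infinity as $v\to0$.

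**3.** Let $U_t$ be the smallest $v$ among the bursts covering $t$, with $U_t=1$ if there are none. Its law does not depend on $t$. It has density at most $1/2$ on $(0,1)$, and $\mathbb P[U_t=1]=e^{-1/2}$.

Take $f(x,\theta)=x'\theta+x''$ for $x=(x',x'')$, and take independent $\epsilon_t$ and $\xi_t$ as in Theorem 2. Define the observations as follows:

- If $U_t<1$, the observation is a negative, with $x_t=\big(Q(U_t),\ Q(U_t)h(U_t)+\xi_t\big)$.
- If $U_t=1$, then $x_t=(\epsilon_t,\xi_t)$, and the class is given by an independent fair coin.

Then $Q$ is a tail bound for $L$, $\rho=0$, the risk is finite, and $w(\delta)\le2\delta$. For $a<1$, the construction is shift invariant.

The observations up to $t$ and those from $t+k$ on share only the bursts that cover both slots. Such bursts have $n(v)>k$, that is, $v<\beta_k$, so their expected number is at most $\beta_k/2$. Resampling them for the later observations makes those independent of the earlier ones, and changes them with probability at most $\beta_k$. This proves (2).

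**4.** Suppose that $\sup_t\|\tau_t\|\le B$ for an integer $B\ge1$, and choose $v_0$ with $h>2B$ on $(0,v_0)$. Throughout a burst with $v<v_0$, we have

$$u_\theta-\mu\ge Q(U_t)\big(h(U_t)-B\big)-B>0.$$

Every observation $z_t$ in that burst is therefore misclassified, and it lowers $\theta$ by $\gamma_{t-1}Q(U_t)\ge\gamma_tQ(v)$. A burst of weight above $2B$ contradicts the bound on $\tau_t$. Hence the iterates are a.s. unbounded.

The observations with $U_t=1$ alone give

$$V(\tau)\ge\tfrac12e^{-1/2}\big(\max\{|\theta|,|\mu|\}-1\big),$$

so $\limsup_tV(\tau_t)=\infty$. Since $\rho=0$, inequality (6) gives $\|G(\tau)\|\ge(V(\tau)-V(0))/\|\tau\|$. The right side is bounded away from zero for large $\|\tau\|$. ∎

Within the range of Theorem 3, condition (16) is thus necessary and sufficient for convergence on all problems with the given mixing rate and tail bound. We do not claim that (4) is necessary for other learning rates, or that the parameters themselves converge.
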